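\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Mk}{\mathcal{M}_k}

\title{Nearest matrix with prescribed eigenvalues:\\
a short proof of a conditional construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an $n\times n$ matrix $A$ and $k\le n$ complex numbers be given.
Kokabifar, Loghmani and Karbassi (2014) construct a matrix that has these
numbers as eigenvalues and is nearest to $A$ in the spectral norm, by
maximizing a singular value of a block triangular matrix. They assume that the
maximum is a positive simple singular value, attained at a point where no block
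of the first superdiagonal vanishes. We give a short self-contained proof of
their theorem under these assumptions, with the convention that equal
prescribed numbers are listed next to each other. The linear independence of
the blocks of the singular vector, which is a hypothesis in the simplest
earlier derivation known to us, is obtained from one orthogonal projector.
A $3\times3$ example shows that the theorem is false without the convention.
\end{abstract}

\section{Introduction}

Let $A\in\C^{n\times n}$, and write $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ for
singular values. Malyshev \cite{Mal} proved in 1999 that the spectral norm
distance from $A$ to the matrices having $\lambda$ as a multiple eigenvalue is
\[
\max_{\gamma\ge0}\; s_{2n-1}\left(\begin{bmatrix}
A-\lambda I&\gamma I\\ 0&A-\lambda I\end{bmatrix}\right).
\]
Ikramov and Nazari \cite{IN} treated a triple eigenvalue, and Mengi \cite{Men}
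treated any multiplicity under additional assumptions. Two prescribed
eigenvalues were handled by Gracia \cite{Gra} and Lippert \cite{Lip1}, and
Lippert \cite{Lip2} later studied an arbitrary number of them. Kressner, Mengi,
Naki\'c and Truhar \cite{KMNT} derived a general formula, valid also for
pencils, by means of a Sylvester equation. They require the optimal singular
value to be simple and the blocks of its singular vector to be linearly
independent. Karow and Mengi \cite{KM} make the same two assumptions for matrix
polynomials. In the theorem of Kokabifar, Loghmani and Karbassi
\cite[Theorem~4.1]{KLK}, linear independence is not assumed. Its place is taken
by the condition that $k-1$ of the optimal parameters do not vanish.

This note proves the theorem of \cite{KLK}, with its assumptions and with the
ordering convention (O) below. The simplest earlier derivation that we know is
the one in \cite{KMNT}. We take from it the Sylvester formulation and the
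commutator argument of Lemma~\ref{gram}. The rest of the proof differs from
earlier ones in three ways.
\begin{itemize}
\item The lower bound is a dimension count on triangular matrices. This
replaces the recursively built null vectors of \cite{KLK}. It also replaces the
Jordan form count of solutions of a Sylvester equation, and the passage through
generic parameters, in \cite{KMNT}.
\item Linear independence is proved, in Lemmas~\ref{irr} and~\ref{rank}. It is
assumed in \cite{KMNT}, while \cite{KLK} refers for it to a lemma in the paper
\cite{Lip1} on two eigenvalues.
\item The prescribed eigenvalues, with their multiplicities, are read from one
invariant subspace. No eigenvectors are constructed, and repeated values need
no limiting argument.
\end{itemize}
Lemma~\ref{irr} is known in substance from the theory of nonderogatory matrices
under unitary similarity (see \cite{FHS}), and we include a direct proof. We
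have not found Lemma~\ref{rank} proved for general $k$ elsewhere. The full text
of \cite{Lip2} was not available to us, so we claim no priority over it.

Now fix $\lambda_1,\dots,\lambda_k\in\C$ with $k\le n$. Let $\Mk$ be the set of
$n\times n$ matrices whose characteristic polynomial is divisible by
$\prod_{i=1}^k(z-\lambda_i)$, and let $\rho_2(A,\Mk)$ be the spectral norm
distance from $A$ to $\Mk$. The ordering convention is
\begin{equation}
\text{equal numbers among }\lambda_1,\dots,\lambda_k
\text{ occupy consecutive positions.}\tag{O}
\end{equation}
It holds automatically for distinct numbers, and it can always be arranged by a
relabelling, which does not change $\Mk$. Repeated values are listed in this
way in the proof of Lemma~2.1 and in the example of \cite{KLK}, although the
theorem there does not mention the order. Section~\ref{ex} shows that the
theorem is false for arbitrary orders.

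For complex parameters $\gamma=(\gamma_{i,p})$, where $i,p\ge1$ and
$i+p\le k$, put
\[
Q_A(\gamma)=\begin{bmatrix}
A-\lambda_1I&\gamma_{1,1}I&\cdots&\gamma_{1,k-1}I\\
&A-\lambda_2I&\ddots&\vdots\\
&&\ddots&\gamma_{k-1,1}I\\
0&&&A-\lambda_kI
\end{bmatrix},\qquad \kappa=nk-k+1 .
\]
In \cite{KLK} the $\gamma_{i,1}$ are taken real and nonnegative. Conjugating
$Q_A(\gamma)$ by $D\otimes I$, with a suitable diagonal unitary $D$, replaces
each $\gamma_{i,1}$ by $|\gamma_{i,1}|$. Hence a maximizer of
$s_\kappa(Q_A(\gamma))$ in the sense of \cite{KLK} is also a maximizer over all
complex $\gamma$.

Let $T(\gamma)$ be the lower triangular $k\times k$ matrix with entries
$t_{ii}=\lambda_i$ and $t_{i+p,i}=-\gamma_{i,p}$. When the $k$ blocks of a
vector in $\C^{nk}$ are written as the columns of an $n\times k$ matrix $X$,
the Euclidean norm becomes the Frobenius norm, and $Q_A(\gamma)$ and its adjoint
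become the maps
\begin{equation}\label{syl}
X\mapsto AX-XT(\gamma)\qquad\text{and}\qquad X\mapsto A^*X-XT(\gamma)^* .
\end{equation}
Standard basis vectors are denoted by $e_i$.

\section{A lower bound for the optimal perturbation}

By the Courant--Fischer theorem, if $F$ is $N\times N$ and
$\|Fx\|_2\le c\|x\|_2$ on a subspace of dimension $m$, then
$s_{N-m+1}(F)\le c$.

\begin{lemma}\label{low}
For every $B\in\Mk$ and every $\gamma$, we have
$s_\kappa(Q_A(\gamma))\le\|A-B\|_2$.
\end{lemma}

\begin{proof}
Write $T=T(\gamma)$. Take a Schur form of $B$ whose diagonal begins with
$\lambda_k,\dots,\lambda_1$, and let $W$ consist of the first $k$ Schur vectors
in reverse order. Then $BW=WS$, where $S$ is lower triangular with the same
diagonal as $T$. The linear map $Y\mapsto SY-YT$ sends lower triangular
$k\times k$ matrices to strictly lower triangular ones, so its kernel has
dimension at least $k$. For $Y$ in this kernel, $X=WY$ satisfies $BX=XT$. Thus
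\[
\|AX-XT\|_F=\|(A-B)X\|_F\le\|A-B\|_2\,\|X\|_F
\]
on a space of matrices $X$ of dimension at least $k$.
\end{proof}

\section{Properties of the singular vectors at a maximizer}

\begin{definition}\label{def}
Suppose that $s_\kappa(Q_A(\gamma))$ attains its maximum $\alpha$ at
$\gamma_*$, and that $\alpha$ is a positive simple singular value of
$Q_A(\gamma_*)$. Put $T=T(\gamma_*)$. Let $U,V\in\C^{n\times k}$ be the
matrices formed from a corresponding pair of unit left and right singular
vectors. By \eqref{syl},
\begin{equation}\label{sv}
AV-VT=\alpha U,\qquad A^*U-UT^*=\alpha V .
\end{equation}
\end{definition}

We use the standard first order formula for a simple singular value
\cite{Sun}. If $\sigma=s_j(F)$ is positive and simple, and $u,v$ are unit
vectors with $Fv=\sigma u$ and $F^*u=\sigma v$, then for every $G$ the function
$t\mapsto s_j(F+tG)$ of a real variable is differentiable at $0$, with
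derivative $\operatorname{Re}(u^*Gv)$.

The first lemma and its proof come from \cite[Lemmas~4.4 and~4.5]{KMNT}.

\begin{lemma}\label{gram}
In the setting of Definition~\ref{def}, $U^*U=V^*V$.
\end{lemma}

\begin{proof}
Put $M=U^*V$. For $i<j$, the derivatives of $s_\kappa(Q_A(\gamma))$ at
$\gamma_*$ with respect to the real and imaginary parts of $\gamma_{i,j-i}$ are
$\operatorname{Re}m_{ij}$ and $-\operatorname{Im}m_{ij}$. Both vanish, so $M$
is lower triangular. By \eqref{sv},
\[
\alpha(U^*U-V^*V)=U^*(AV-VT)-(U^*A-TU^*)V=TM-MT .
\]
The left side is Hermitian and the right side is strictly lower triangular.
Hence both are zero.
\end{proof}

\begin{lemma}\label{irr}
Assume {\rm(O)}, and let $T=T(\gamma)$ with $\gamma_{i,1}\ne0$ for all $i<k$.
Then every Hermitian matrix $P$ that commutes with $T$ is a multiple of $I$.
\end{lemma}

\begin{proof}
Let $E_j=\operatorname{span}\{e_j,\dots,e_k\}$. We claim that
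\[
(T-\lambda_jI)E_j=E_{j+1},\qquad j=1,\dots,k-1 .
\]
The inclusion $\subseteq$ holds because $T$ is lower triangular. Let $b$ be the
last index with $\lambda_b=\lambda_j$. The first nonzero entry of
$(T-\lambda_jI)e_i$ is in position $i+1$ if $j\le i<b$, and in position $i$ if
$i>b$. These positions are $j+1,\dots,k$, which proves the claim.

Since $P$ preserves $E_1=\C^k$ and commutes with $T$, the claim shows by
induction that $P$ preserves every $E_j$. So $P$ is lower triangular and, being
Hermitian, diagonal. The $(i+1,i)$ entry of $PT=TP$ now gives
$(p_{i+1,i+1}-p_{ii})\gamma_{i,1}=0$ for each $i<k$.
\end{proof}

\begin{lemma}\label{rank}
In the setting of Definition~\ref{def}, assume {\rm(O)} and
$(\gamma_*)_{i,1}\neq0$ for all $i<k$. Then $V$ has rank $k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{gram}, $U$ and $V$ have the same kernel $K$. Applying \eqref{sv}
to $x\in K$ gives $VTx=0$ and $UT^*x=0$. Thus $K$ is invariant under $T$ and
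$T^*$, so the orthogonal projector onto $K$ commutes with $T$. By
Lemma~\ref{irr} this projector is $0$ or $I$. It is not $I$, because $V\ne0$.
\end{proof}

\section{Construction of a nearest matrix}

Keep the assumptions of Lemma~\ref{rank}. With $V^\dagger$ the Moore--Penrose
pseudoinverse of $V$, define
\begin{equation}\label{delta}
\Delta=-\alpha\,UV^\dagger .
\end{equation}
Lemma~\ref{gram} gives $\|Ux\|_2=\|Vx\|_2$ for all $x$, and $VV^\dagger$ is a
nonzero orthogonal projector. Therefore
\[
\|\Delta\|_2=\alpha\|VV^\dagger\|_2=\alpha .
\]
Lemma~\ref{rank} gives $V^\dagger V=I$, so the first equation in \eqref{sv}
becomes
\[
(A+\Delta)V=VT .
\]
The columns of $V$ are thus a basis of an invariant subspace on which
$A+\Delta$ has the matrix $T$. It follows that
$\det(zI-T)=\prod_i(z-\lambda_i)$ divides the characteristic polynomial of
$A+\Delta$, that is, $A+\Delta\in\Mk$. By Lemma~\ref{low}, no matrix in $\Mk$
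is closer to $A$. We have proved the following.

\begin{theorem}\label{main}
Let $A\in\C^{n\times n}$, and let $k\le n$ complex numbers
$\lambda_1,\dots,\lambda_k$ be listed as in {\rm(O)}. Suppose that
$s_\kappa(Q_A(\gamma))$ attains its maximum $\alpha$ at a point $\gamma_*$ with
$\prod_{i=1}^{k-1}(\gamma_*)_{i,1}\neq0$, and that $\alpha$ is a positive
simple singular value of $Q_A(\gamma_*)$. Then the matrix $\Delta$ in
\eqref{delta} satisfies
\[
A+\Delta\in\Mk\qquad\text{and}\qquad\|\Delta\|_2=\alpha=\rho_2(A,\Mk).
\]
\end{theorem}

\begin{remark}\label{rem}
The argument also tells us exactly when $V$ has full rank. In the setting of
Definition~\ref{def}, and for any order of the $\lambda_i$, the matrix $V$ has
rank $k$ if and only if $0$ and $I$ are the only orthogonal projectors that
commute with $T$. Sufficiency is the proof of Lemma~\ref{rank}. Conversely, let
an orthogonal projector $P$ commute with $T$, and hence with $T^*$. Then the
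pair $(UP,VP)$ satisfies \eqref{sv}, so $VP=cV$ for a scalar $c$ because
$\alpha$ is simple. If $V$ has rank $k$, this forces $P=cI$.

Condition (O) and the nonvanishing of the $(\gamma_*)_{i,1}$ were used only to
exclude such projectors. The conclusion of Theorem~\ref{main} therefore holds,
for any order, whenever a maximizer as in Definition~\ref{def} has this
property.
\end{remark}

\section{Conclusion}

We have proved the theorem of \cite{KLK} for a positive simple maximum attained
at a point with all $\gamma_{i,1}\ne0$, when equal prescribed values are
adjacent. Besides linear algebra at the level of the Schur form and the
Courant--Fischer theorem, the proof needs only the derivative of a simple
singular value. It does not use the standing assumption of \cite{KLK} that $A$
is not normal, nor a comparison of $\alpha$ with the other lower bounds given
there. We make no claim about the case where the maximum is a multiple singular
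value.

\section{A numerical example: the order matters}\label{ex}

In the following example every hypothesis of Theorem~\ref{main} holds except
(O), and $A+\Delta$ misses a prescribed eigenvalue. All computations are exact.

\begin{example}
Let $n=k=3$, so that $\kappa=7$, and let
$(\lambda_1,\lambda_2,\lambda_3)=(0,6,0)$. Take $\gamma_*$ with
$\gamma_{1,1}=\gamma_{2,1}=1$ and $\gamma_{1,2}=-1/6$, and write
$Q=Q_A(\gamma_*)$, where
\[
A=\begin{bmatrix}0&3&0\\1&0&0\\0&0&13/2\end{bmatrix},\qquad
T=T(\gamma_*)=\begin{bmatrix}0&0&0\\-1&6&0\\1/6&-1&0\end{bmatrix}.
\]
The unit vector $z=(6,1,6)^*/\sqrt{73}$ satisfies $Tz=T^*z=0$. Hence
$U=e_2z^*$ and $V=e_1z^*$ satisfy \eqref{sv} with $\alpha=1$, and $1$ is a
singular value of $Q$. We check that $s_6(Q)>1>s_8(Q)$.

The matrix $Q_A(0)=A\oplus(A-6I)\oplus A$ has six singular values that are at
least $3$, two from each summand. Also
$\|Q-Q_A(0)\|_2\le\sqrt{2+1/36}<2$. So $s_6(Q)>1$.

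Next consider the matrices $X_1=[\,45e_1,\,-e_2,\,0\,]$ and
$X_2=[\,-e_3,\,6e_3,\,0\,]$. They satisfy
\[
AX_1-X_1T=[\,44e_2,\ 6e_2-3e_1,\ 0\,],\qquad AX_2-X_2T=\tfrac12X_2 .
\]
Here $\|X_1\|_F^2=2026$ and $\|AX_1-X_1T\|_F^2=1981$. The matrices $X_1$ and
$X_2$ are supported on disjoint sets of rows, and so are their images. Thus
$\|AX-XT\|_F^2\le\frac{1981}{2026}\|X\|_F^2$ on their span, which gives
$s_8(Q)<1$.

Consequently $s_7(Q)=1$, and this singular value is simple. It is the maximum
over all $\gamma$ by Lemma~\ref{low}, since
\[
B=\begin{bmatrix}0&3&0\\0&0&0\\0&0&6\end{bmatrix}\in\mathcal{M}_3
\qquad\text{and}\qquad\|A-B\|_2=1 .
\]
However, \eqref{delta} gives $\Delta=-e_2e_1^*$. The eigenvalues of $A+\Delta$
are $0,0,13/2$, so the prescribed value $6$ is not among them. In agreement
with Remark~\ref{rem}, the projector $zz^*$ commutes with $T$.
\end{example}

\begin{thebibliography}{99}

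\bibitem{FHS} V. Futorny, R.A. Horn and V.V. Sergeichuk, A canonical form for
nonderogatory matrices under unitary similarity, \emph{Linear Algebra Appl.}
435 (2011), 830--841.

\bibitem{Gra} J.-M. Gracia, Nearest matrix with two prescribed eigenvalues,
\emph{Linear Algebra Appl.} 401 (2005), 277--294.

\bibitem{IN} Kh.D. Ikramov and A.M. Nazari, Justification of a Malyshev-type
formula in the nonnormal case, \emph{Mat. Zametki} 78 (2005), 241--250.

\bibitem{KM} M. Karow and E. Mengi, Matrix polynomials with specified
eigenvalues, \emph{Linear Algebra Appl.} 466 (2015), 457--482.

\bibitem{KLK} E. Kokabifar, G.B. Loghmani and S.M. Karbassi, Nearest matrix
with prescribed eigenvalues and its applications, arXiv:1401.0482 (2014).

\bibitem{KMNT} D. Kressner, E. Mengi, I. Naki\'c and N. Truhar, Generalized
eigenvalue problems with specified eigenvalues, \emph{IMA J. Numer. Anal.} 34
(2014), 480--501. Lemma numbers refer to arXiv:1009.2222.

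\bibitem{Lip1} R.A. Lippert, Fixing two eigenvalues by a minimal perturbation,
\emph{Linear Algebra Appl.} 406 (2005), 177--200.

\bibitem{Lip2} R.A. Lippert, Fixing multiple eigenvalues by a minimal
perturbation, \emph{Linear Algebra Appl.} 432 (2010), 1785--1817.

\bibitem{Mal} A.N. Malyshev, A formula for the 2-norm distance from a matrix to
the set of matrices with multiple eigenvalues, \emph{Numer. Math.} 83 (1999),
443--454.

\bibitem{Men} E. Mengi, Locating a nearest matrix with an eigenvalue of
prespecified algebraic multiplicity, \emph{Numer. Math.} 118 (2011), 109--135.

\bibitem{Sun} J.-G. Sun, A note on simple non-zero singular values,
\emph{J. Comput. Math.} 6 (1988), 258--266.

\end{thebibliography}
\end{document}
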